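# Multiplicative Updates under Disjoint Equality Constraints Can Take Exponential Time on Convex β-NMF Subproblems when 1 < β < 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leplat, Gillis and Idier extended the multiplicative updates (MU) for nonnegative matrix factorization (NMF) with β-divergences to disjoint equality constraints and penalty terms. Their updates are feasible and monotone. We show that, for $1<\beta<2$, this guarantee cannot be improved to a polynomial iteration bound, even when one factor is fixed and the problem is convex. For every $1<q<1/(2-\beta)$ and all large $n$, we construct an unpenalized instance of rank $2n$ with sum-to-one constraints on the columns of $W$. It has polynomially many rows and exact, polynomially bounded data. The error stays at least $1/(1200n)$ for $q^n$ iterations, from every feasible starting point within a factor $n$ of the uniform one. Without the constraints, or with $\beta=1$, the error on the same instance is at most $n^{O(1)}/t$ after $t$ iterations. With a convex quadratic penalty and a starting point near the boundary, the slowdown already occurs in rank two. All results concern the updates in exact arithmetic, without clipping of small entries.

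**Keywords:** nonnegative matrix factorization, β-divergences, multiplicative updates, disjoint constraints, iteration complexity, lower bounds

## 1 Introduction

NMF approximates a matrix $V\in\mathbb R_+^{F\times N}$ by a product $WH$ with $W\in\mathbb R_+^{F\times K}$ and $H\in\mathbb R_+^{K\times N}$. The error is often measured by $D_\beta(V|WH)$, the sum over all entries of

$$
d_\beta(v|y)=\int_v^y w^{\beta-2}(w-v)\,dw .
$$

For $1\le\beta\le2$, this error is convex in each factor. The standard algorithms are the MU [7, 5], which minimize a separable majorizer.

Leplat, Gillis and Idier [8] showed that, for $\beta<2$, the majorizer can also be minimized under disjoint linear equality constraints, with one Lagrange multiplier per constraint. The iterates are positive and feasible, and the objective does not increase. When the scalar equations have a closed form, as for $\beta=1$ and $\beta=3/2$, the constraints add little to the cost of an iteration. We ask whether they also add little to the number of iterations.

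The known results are encouraging. For $\beta=1$ and one fixed factor, the MU converge at rate $O(1/t)$. This goes back to the inequalities of Csiszár and Tusnády [2]. Zhao [13] gave an explicit bound, and Modrzyk, Bretin and Maxim [10] recently extended the rate to convex regularizers. For other values of β, limit points of regularized or lower-bounded MU are known to be stationary [14, 6]. We are not aware of a superpolynomial lower bound for the updates of [8] on a convex problem.

Exponential lower bounds are known on nonconvex problems, for gradient descent [3], softmax policy gradient [9], and follow-the-regularized-leader in potential games [1]. We borrow from this literature the idea of a chain in which each stage delays the next. Our chain is shaped like Nesterov's tridiagonal quadratic [11]. In our examples the objective is convex, and the delay comes from the way the update responds to its multiplier and to the penalty.

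**Outline and contribution.** Section 2 recalls the updates of [8]. It proves an $O(1/t)$ rate when $\beta=1$, and when $1<\beta<2$ with neither constraint nor penalty. It also gives the lemma behind our lower bounds. For every $\beta\in(1,2)$, we then obtain exponential lower bounds on two models:

1. Sum-to-one constraints on the columns of $H$, with $K=2$, a convex quadratic penalty, and a starting point near the boundary (Section 3).
2. Sum-to-one constraints on the columns of $W$, with no penalty and any roughly uniform starting point (Section 4). This is our main result. The unconstrained solution already satisfies the constraints, yet imposing them turns a polynomial number of iterations into an exponential one.

Section 5 extends the second bound to noisy data. There the number of iterations is unbounded even for fixed dimensions, fixed accuracy and bounded data.

## 2 General framework to bound the number of iterations

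Throughout, $1\le\beta<2$ and $\alpha=\beta-1$. The derivatives of $d_\beta$ with respect to $y$ are

$$
d'(v|y)=y^{\alpha}-vy^{\alpha-1},\qquad d''(v|y)=\alpha y^{\alpha-1}+(1-\alpha)vy^{\alpha-2}.
$$

Thus $d'$ is increasing in $y$ and decreasing in $v$. We write $e$ for the all-ones vector.

### 2.1 The updates

With one factor fixed and the other written as a vector $h$, the problem is

$$
\min_{h\ge0}\ \Psi(h)=\sum_i d_\beta\big(v_i|(Ah)_i\big)+\Phi(h)\quad\text{such that}\quad\sum_{k\in\mathcal B_j}\gamma_kh_k=c_j\ \text{ for all } j. \tag{1}
$$

The sets $\mathcal B_j$ are disjoint, the numbers $v_i,\gamma_k,c_j$ are positive, and $A\ge0$ has no zero row or column. We take Φ convex, differentiable and bounded below, with

$$
\Phi(h')\le\Phi(h)+\langle\nabla\Phi(h),h'-h\rangle+\tfrac12\|h'-h\|_L^2 \tag{2}
$$

for a fixed diagonal matrix $L=\operatorname{Diag}(L_k)\ge0$.

Let $h>0$ be feasible and $y=Ah$. The next iterate $h'$ of [8] minimizes over the feasible set the majorizer $G(h'|h)$, which is

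$$
\sum_{i,k}\frac{A_{ik}h_k}{y_i}\,d_\beta\Big(v_i\,\Big|\,y_i\frac{h'_k}{h_k}\Big)
$$

plus the right-hand side of (2). The minimizer is unique and positive, and $\Psi(h')\le\Psi(h)$ [8, Propositions 1 and 2]. These propositions assume a positive fixed factor, but their proofs only need our assumption on $A$.

Write $h'_k=s_kh_k$ and define the increasing functions

$$
\Gamma_k(s)=\sum_iA_{ik}\,d'(v_i|s\,y_i)+\partial_k\Phi(h)+L_kh_k(s-1).
$$

The factors $s_k$ are determined by feasibility and by

$$
\Gamma_k(s_k)=\mu_j\gamma_k\ \text{ for } k\in\mathcal B_j,\qquad \Gamma_k(s_k)=0\ \text{ for unconstrained } k. \tag{3}
$$

The sum in $\Gamma_k(s)$ equals $D_ks^\alpha-C_ks^{\alpha-1}$, where $D_k=\sum_iA_{ik}y_i^\alpha$ and $C_k=\sum_iA_{ik}v_iy_i^{\alpha-1}$.

Within a constraint, some factor is at most 1 and some factor is at least 1. For a sum-to-one constraint, this gives

$$
\min_{k\in\mathcal B_j}\Gamma_k(1)\le\mu_j\le\max_{k\in\mathcal B_j}\Gamma_k(1). \tag{4}
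$$

### 2.2 Two cases with an $O(1/t)$ rate

Let $h^*$ minimize (1), and mark with a star the quantities evaluated at $h^*$. We have $y^*>0$ because $d'(v|0^+)=-\infty$. Put $\pi_k=h_k^*C_k^*$, so that $\sum_k\pi_k=\sum_iv_iy_i^{*\alpha}$. Logarithmic terms with $\pi_k=0$ are omitted below.

**Proposition 1.** *Consider either of the following cases.*

*(a) $1<\beta<2$, there is no constraint, and $\Phi=0$. Let $U(h)=\frac1\beta\sum_iy_i^\beta-\sum_k\pi_k\log h_k$.*

*(b) $\beta=1$. Let $U(h)=\sum_iv_i\log y_i-\sum_k\pi_k\log h_k+\frac12\|h-h^*\|_L^2$.*

*Then $\Psi(h^{(t)})-\Psi(h^*)\le\big(U(h^{(0)})-U(h^*)\big)/t$ for all $t\ge1$.*

Logarithmic potentials of this kind are classical [2, 4, 13]. Part (b) is a variant of the results of [2, 10] for a linearized penalty, and we include it for comparison.

*Proof.* Since Ψ does not increase, it suffices to prove $U\ge U(h^*)$ and

$$
\Psi(h')-\Psi(h^*)\le U(h)-U(h'). \tag{5}
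$$

Let $r_i=y_i/y_i^*$. The ratio $C_k/C_k^*$ is a weighted mean of the numbers $r_i^{\alpha-1}$, so Jensen's inequality gives

$$
\sum_k\pi_k\log\frac{C_k}{C_k^*}\ge-(1-\alpha)\sum_iv_iy_i^{*\alpha}\log r_i. \tag{6}
$$

(a) Here $s_k=C_k/D_k$, and optimality gives $\pi_k=h_k^*D_k^*$. Let $\Delta=\sum_kh_k(D_k-C_k)=\sum_i(y_i^\beta-v_iy_i^\alpha)$. By (6) and $-\pi_k\log(D_k/D_k^*)\ge\pi_k-h_k^*D_k$,

$$
\sum_k\pi_k\log s_k+\Delta\ge\sum_iy_i^{*\beta}(r_i^\beta-r_i^\alpha)+\sum_iv_iy_i^{*\alpha}\big(1-r_i^\alpha-(1-\alpha)\log r_i\big).
$$

The right-hand side is at least $\Psi(h)-\Psi(h^*)$, because $r^\beta-r^\alpha\ge(r^\beta-1)/\beta$ and $\log r\le(r^\alpha-1)/\alpha$.

Let $S(h)=\frac1\beta\sum_iy_i^\beta$. Jensen's inequality gives $S(h')\le\frac1\beta\sum_kh_kD_ks_k^\beta$. Using $C_k=s_kD_k$,

$$
\Delta+S(h')-S(h)\le\frac1\beta\sum_kh_kD_k(s_k^\beta-\beta s_k+\alpha)=\alpha\big(G(h|h)-G(h'|h)\big)\le\Psi(h)-\Psi(h').
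$$

The two estimates prove (5). By convexity, $S(h)-S(h^*)\ge\langle D^*,h-h^*\rangle\ge\sum_k\pi_k\log(h_k/h_k^*)$, so $U\ge U(h^*)$.

(b) By (3), $\sum_k\Gamma_k(s_k)(h_k'-h_k^*)=0$. Also $\sum_kh_k'C_k/s_k=\sum_iv_i=\sum_k\pi_k$. Hence

$$
\sum_k\pi_k\log\frac{s_kC_k^*}{C_k}\ge\sum_k\Big(\pi_k-\frac{h_k^*C_k}{s_k}\Big)=\big\langle A^Te+\nabla\Phi(h)+L(h'-h),\,h'-h^*\big\rangle.
$$

By (2) and the convexity of Φ, the last expression is at least

$$
e^TA(h'-h^*)+\Phi(h')-\Phi(h^*)+\tfrac12\|h'-h^*\|_L^2-\tfrac12\|h-h^*\|_L^2.
$$

Adding (6) and rearranging gives (5). Finally, Jensen's inequality gives $\sum_iv_i\log r_i\ge\sum_k\pi_k\log(h_k/h_k^*)$, so $U\ge U(h^*)$. ∎

With constraints, $\Phi=0$ and $1<\beta<2$, the objective still converges to its minimum (Appendix A). We now show how slow this convergence can be.

### 2.3 Accumulating delays

**Lemma 1.** *Let $\sigma>0$ and $0<\rho<1<R$. For nonnegative sequences $(x_j^{(t)})_{t\ge t_0}$, $2\le j\le n$, let $T_j\le\infty$ be the first time $t\ge t_0$ at which $x_i^{(t)}>\sigma$ for some $i\ge j$. Assume $T_2>t_0$ and, for $3\le j\le n$,*

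$$
x_j^{(t+1)}\le Rx_j^{(t)}\ \text{ for } t\ge t_0,\qquad x_j^{(t+1)}\le\rho x_j^{(t)}\ \text{ for } t_0\le t<T_{j-1}.
$$

*Then $T_n-t_0\ge\tau^{n-2}$, where $\tau=\log(R/\rho)/\log R$.*

*Proof.* We have $T_2\le\dots\le T_n$, and we may assume $T_n<\infty$. Fix $j\ge3$. The sequences $x_i$ with $i>j$ do not increase up to time $T_j$, so it is $x_j$ that exceeds σ at that time. Therefore

$$
\sigma<x_j^{(T_j)}\le\sigma\rho^{T_{j-1}-t_0}R^{T_j-T_{j-1}},
$$

which gives $T_j-t_0>\tau(T_{j-1}-t_0)$. ∎

**Discussion.** The following heuristic explains the constant in our theorems. Without penalty and with $\gamma_k=1$, equation (3) reads $Ds^\alpha-Cs^{\alpha-1}=\mu$. For $\beta=1$, the solution $s=C/(D-\mu)$ has a pole, so a tiny entry can recover in one step.

For $1<\beta<2$ there is no pole. We have $s\approx(\mu/D)^{1/\alpha}$ for large positive μ, and $s\approx(C/|\mu|)^{1/(1-\alpha)}$ for large negative μ. One step down therefore takes about $\alpha/(1-\alpha)$ steps to undo, and

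$$
\tau\approx1+\frac{\alpha}{1-\alpha}=\frac1{2-\beta}.
$$

This equals 2 for $\beta=3/2$.

From now on, $1<\beta<2$. Both constructions use the numbers

$$
a=\frac1{4n^2},\qquad u_j=\frac18+\frac a2(n-j)(n-j+1)\in\Big[\frac18,\frac14\Big],\qquad 1\le j\le n,
$$

which satisfy $u_j-u_{j+1}=a(n-j)$.

## 3 Showcase 1: penalized simplex-structured β-NMF

Fix $W=(2\ \ 1)$ and $V=(1+u_1,\dots,1+u_n)$. The columns of $H\in\mathbb R_+^{2\times n}$ must sum to one, and we write them as $(x_j,1-x_j)^T$. The penalty is

$$
\Phi(H)=\frac\lambda2\sum_{j=1}^n(\delta_j-\delta_{j-1})^2,\qquad\delta_j=x_j-u_j,\quad\delta_0=0.
$$

It satisfies (2) with $L=4\lambda I$, which we use in the updates. The minimum of Ψ is 0, attained at $x=u$.

**Theorem 1.** *Let $1<\beta<2$ and $1<q<1/(2-\beta)$. There is an integer $p$ such that, for all large $n$ and $\lambda=n^p$, every feasible starting point with $0<x_j^{(0)}\le1/(80n^2)$ for all $j$ gives*

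$$
\Psi(H^{(t)})\ge\frac{\lambda}{200n}\qquad\text{for all } t\le q^n.
$$

*Proof.* Let $\sigma=a/20=1/(80n^2)$, $p\ge3$ and $j\ge2$. Put $y=1+x_j\in[1,2]$ and $v=1+u_j\le2$. Let $s$ and $\tilde s$ be the factors applied to $x_j$ and $1-x_j$. Eliminating the multiplier from (3) gives

$$
2d'(v|sy)=d'(v|\tilde sy)-\lambda(a+2x_j-x_{j-1}-x_{j+1})-8\lambda(x_j'-x_j), \tag{7}
$$

with the convention $x_{n+1}=x_n$.

If $s>1$, then $\tilde s<1$ and the right-hand side is at most $2+2\lambda$. In this case $d'(v|sy)\ge s^\alpha-2$. So in all cases $s\le R:=(\lambda+3)^{1/\alpha}$.

If $x_{j-1},x_j,x_{j+1}\le\sigma$, then $\tilde s\le2$ and $x_j'-x_j\ge-\sigma$. The right-hand side of (7) is then at most $4-\lambda(a-10\sigma)\le-\lambda a/4$ for large $n$. Since $d'(v|sy)\ge-2s^{\alpha-1}$, we get $s\le\rho:=(64n^2/\lambda)^{1/(1-\alpha)}$.

Lemma 1 applies with $t_0=0$. As $n\to\infty$, τ tends to $1+\frac{\alpha(p-2)}{(1-\alpha)p}$, which exceeds $q$ for large $p$. Hence $x_n^{(t)}\le\sigma$ for $t\le q^n$ when $n$ is large. At these times $|\delta_n|\ge1/10$, and the Cauchy–Schwarz inequality gives $\Phi\ge\lambda\delta_n^2/(2n)\ge\lambda/(200n)$. ∎

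## 4 Showcase 2: sum-to-one constraints on the columns of $W$

The previous example needs a penalty and a special starting point. We now remove both, and consider

$$
\min_{W\ge0}\ D_\beta(V|WH)\quad\text{such that}\quad W^Te=e, \tag{8}
$$

with $H$ fixed.

### 4.1 Problem formulation and lower bound

Fix an integer $p\ge9+4/\alpha$, and let

$$
K=N=2n,\qquad F=n^p,\qquad Y=F^{\lceil3/\min(\alpha,1-\alpha)\rceil}.
$$

The rows are indexed by $f=0,\dots,F-1$. Row 0 is *bright* and the others are *dark*. The columns of $W$ are the *gates* $z_1,\dots,z_n$, the *links* $\ell_1,\dots,\ell_{n-1}$, and the *ballast* $b$.

We define $H$ by listing the columns of $WH$. There are $2n-1$ *chain columns*,

$$
z_1+b,\quad z_1+\ell_1+b,\quad\ell_1+z_2+b,\quad z_2+\ell_2+b,\quad\dots,\quad\ell_{n-1}+z_n+b, \tag{9}
$$

and one *heavy column*, $FYb+\sum_j\ell_j$. All entries of $H$ but one are 0 or 1. The matrix $H$ is invertible: if the chain columns vanish then $z_j=-b$ and $\ell_j=0$, and the heavy column then forces $b=0$.

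Define $W^*$ by $b^*=e/F$, $z^*_{0j}=1-u_j$ and $\ell^*_{0j}=1/2$, with the remaining mass of each gate and link spread evenly over the dark rows. Let $V=W^*H$. Then $W^*>0$ is the unique minimizer of (8), with or without the constraints, and the optimal value is 0. The data have the following properties.

- In a chain column containing $z_j$ and a link, the bright entry is $\frac32-u_j+\frac1F\in[\frac54,\frac32]$.
- The entries of the heavy column lie in $[Y,Y+n]$.
- All dark rows are equal, and their largest chain entry ζ satisfies $\zeta\le2/F$.

**Theorem 2.** *Let $1<\beta<2$ and $1<q<1/(2-\beta)$. There is a choice of $p$ such that the following holds for all large $n$. For every feasible $W^{(0)}$ with all entries in $[\frac1{nF},\frac nF]$, the updates (3) for problem (8) satisfy*

$$
D_\beta(V|W^{(t)}H)\ge\frac1{1200n}\qquad\text{for all } t\le q^n.
$$

*On the same $V$, $H$ and $W^{(0)}$, the objective is at most $n^{O(1)}/t$ if the constraints are dropped, or if β is replaced by 1.*

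The dark mass of gate $j$, namely $x_j=1-z_{0j}$, plays the role that $x_j$ had in Section 3. The links replace the penalty by coupling consecutive gates. The ballast slows the links down, so that the dark masses of the gates become tiny before the links react.

### 4.2 Analysis of the iterates

Below, $n$ is large and the constants in $O(\cdot)$ depend only on β and $p$. The choice of parameters gives

$$
F\ge n^{13},\qquad(n^9/F)^\alpha\le n^{-4},\qquad Y^\alpha\ge F^3,\qquad Y^{\alpha-1}\le F^{-3}.
$$

When we study one column of $W$, we write μ for its multiplier, and $s_f$ and $\Gamma_f$ for the factor and the function of its entry in row $f$. Thus $\Gamma_f(s_f)=\mu$ for all $f$. The function $\Gamma_f$ has one term for each column of $WH$ in which this column of $W$ occurs.

Put $\psi(s)=s^{\alpha-1}(s-1)$, so that $d'(v|y)=v^\alpha\psi(y/v)$, $\psi(1)=0$ and $\psi'>0$.

Whenever $b_f\ge1/(nF)$, the chain entries of row $f$ of $WH$ lie in $[1/(nF),3]$. Each chain term then satisfies

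$$
|d'(v|sy)|\le3n^3+2(n^4F)^{1-\alpha}=O(F)\qquad\text{for } n^{-3}\le s\le n^3. \tag{10}
$$

We first show that the ballast settles in one step.

**Lemma 2.** *For all $t\ge1$ and all $f$, $|Fb_f-1|\le n^3/Y$.*

*Proof.* By induction, the current entries of $b$ lie in $[\frac1{nF},\frac nF]$. For $\xi\in[\frac12,2]$, the factor $s=\xi/(Fb_f)$ would give the new entry $\xi/F$. In the heavy column, $sy=\xi Y+O(n^2)$ and $v=Y+O(n)$. The chain terms contribute $O(nF)$ by (10). Therefore

$$
\Gamma_f\Big(\frac{\xi}{Fb_f}\Big)=FY^{1+\alpha}\big(\psi(\xi)+O(n^2/Y)\big).
$$

Some new entry is at most $1/F$ and some new entry is at least $1/F$. Taking $\xi=1$ in these two rows gives $|\mu|=FY^{1+\alpha}\,O(n^2/Y)$. In every row, the displayed value is then above μ at $\xi=1+n^3/Y$ and below μ at $\xi=1-n^3/Y$. The claim follows since $\Gamma_f$ is increasing. ∎

In particular, (10) holds at all times. For $t\ge1$, we have $|b_f-1/F|\le F^{-3}$, and the heavy entries of $WH$ are $Y+O(n^3)$. So for a link at a time $t\ge1$,

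$$
\Gamma_f(s)=Y^\alpha\psi(s)+E_f(s)+O(F^{-2})\qquad\text{for }\tfrac12\le s\le2, \tag{11}
$$

where $E_f$ is the sum of its two chain terms.

**Lemma 3.** *The first update multiplies each entry of a link by a factor in $[n^{-3},n^3]$. Every later update multiplies it by $1+O(F^{-2})$. Consequently, for $0\le t\le n$, all entries of the links lie in $[\frac1{2n^4F},\frac{2n^4}F]$.*

*Proof.* At $t=0$, the heavy column has $y/v\in[\frac1{2n},2n]$. By (4) and (10),

$$
-O(n^{1-\alpha}Y^\alpha)\le\mu\le O(n^\alpha Y^\alpha).
$$

On the other hand, $\Gamma_f(n^3)\ge Y^\alpha\psi(n^2/2)-O(F)$, which is of order $n^{2\alpha}Y^\alpha$. Likewise, $\Gamma_f(n^{-3})\le Y^\alpha\psi(2/n^2)+O(F)$, which is negative and of order $n^{2(1-\alpha)}Y^\alpha$. This proves the first claim.

For $t\ge1$, (4), (10) and (11) give $\mu=O(F)$. Hence $s_f\in[\frac12,2]$ and $\psi(s_f)=O(F/Y^\alpha)=O(F^{-2})$. ∎

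Next we bound the growth and decay of the dark mass of a gate. Let

$$
\sigma=F^{-2},\qquad R=7^{1/\alpha}nF,\qquad\rho=nF\,(64n^2\zeta)^{1/(1-\alpha)}.
$$

Since $\zeta\le2/F$ and $p\alpha\ge4$, we have $\rho=O(1/n)$, and in particular $\rho\le\frac12$.

**Lemma 4.** *Let $j\ge2$. Every update satisfies $x_j'\le Rx_j$. If the multiplier of gate $j$ is at most $-a/8$, then $x_j'\le\rho x_j$. Moreover, $x_j^{(n)}\le\sigma$.*

*Proof.* For a gate, $\Gamma_f$ consists of one or two chain terms. If $x_j$ increases, then $s_0<1$, so $\mu\le\Gamma_0(1)\le6$. In each dark row, some term then satisfies $d'(v|s_fy)\le6$. As $v\le1$, this forces $s_fy\le7^{1/\alpha}$, and $y\ge1/(nF)$ gives $s_f\le R$.

If $\mu\le-a/8$, then in each dark row

$$
\frac a8\le-\Gamma_f(s_f)\le2\zeta\Big(\frac{s_f}{nF}\Big)^{\alpha-1},
$$

which gives $s_f\le\rho$.

For $t<n$, the bright chain entries of $WH$ are at most $12/11$, by Lemmas 2 and 3. If $s_0\le11/10$, then $\mu\le d'(\frac54|\frac65)\le-\frac1{24}\le-a/8$, and $x_j$ is at least halved. Otherwise, $z_{0j}$ grows by a factor larger than $11/10$. In both cases $z_{0j}$ increases. Since $z_{0j}^{(0)}\ge1/(nF)$, the second case occurs $O(\log n)$ times. Thus $x_j^{(n)}\le2^{-n+O(\log n)}\le\sigma$. ∎

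It remains to show that the multiplier of a waiting gate stays at most $-a/8$. This must hold for exponentially many steps, so we need an invariant in which errors do not accumulate. Let

$$
\bar\ell_j=\frac{1-u_j-u_{j+1}}2\in\Big[\frac14,\frac38\Big],\qquad\kappa=\frac a{72}.
$$

Call link $j$ *calm* if $\ell_{0j}\le\bar\ell_j+2\kappa$ and the ratio of any two of its dark entries is at most $n^9$. By Lemma 3, every link is calm at time $n$.

**Lemma 5.** *If, at a time $t\ge1$, link $j$ is calm and $x_j,x_{j+1}\le\sigma$, then link $j$ is calm at time $t+1$.*

*Proof.* The dark entries of the link have total mass in $[\frac12,1]$, so they lie in $[\frac1{2n^9F},\frac{2n^9}F]$. In its two chain columns, the dark entries of $WH$ are therefore at most $3n^9/F\le\frac12$.

*Dark entries.* Take dark rows $f$ and $g$. If $\ell_{fj}<2\ell_{gj}$, the new ratio $\ell'_{fj}/\ell'_{gj}$ is at most 3 by Lemma 3. Otherwise, in both chain columns, the entry of $WH$ in row $f$ exceeds the one in row $g$ by at least

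$$
\ell_{gj}-\sigma-2F^{-3}\ge\frac1{4n^9F}.
$$

The two rows have the same data, and $d''(v|y)\ge\alpha$ for $y\le1$. By (11),

$$
\Gamma_f(s)-\Gamma_g(s)\ge\frac{\alpha}{4n^9F}-O(F^{-2})>0\qquad\text{for }\tfrac12\le s\le2.
$$

Hence $s_f<s_g$, and the ratio decreases.

*Bright entry.* If $\ell_{0j}\le\bar\ell_j+\kappa$, the new entry is at most $\bar\ell_j+2\kappa$ by Lemma 3. Otherwise, both bright chain entries of $WH$ are at least $\hat y=1+\bar\ell_j+\kappa/2\le2$. The corresponding data sum to $2+2\bar\ell_j+2/F$, so

$$
E_0(1)\ge\hat y^{\alpha-1}(\kappa-2/F)\ge\kappa/3.
$$

In the dark rows, $E_f(1)\le2(3n^9/F)^\alpha=O(n^{-4})$, whereas κ is of order $n^{-2}$. By (11), $\Gamma_0(1)$ is the largest of the $\Gamma_f(1)$. Then (4) gives $\mu\le\Gamma_0(1)$, that is, $s_0\le1$. ∎

**Lemma 6.** *Let $j\ge3$. Suppose that, at a time $t\ge1$, $x_j\le\sigma$ and the links adjacent to gate $j$ are calm. Then the multiplier of gate $j$ is at most $-a/8$.*

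*Proof.* The adjacent links are $i=j-1$ and, if $j<n$, $i=j$. Feasibility gives $s_0\le1/(1-\sigma)$. In the column shared with link $i$, the bright entry of $WH$ thus satisfies

$$
s_0y\le\frac{1+\bar\ell_i+2\kappa+2/F}{1-\sigma}\le1+\bar\ell_i+3\kappa.
$$

The corresponding data entry is at least $\hat v=\frac32-u_j$, and $d''(\hat v|\cdot)\le\frac32$ on $[1,\infty)$. With $\omega_i=(1+\bar\ell_i)^{\alpha-1}\ge\frac12$, this term of $\mu=\Gamma_0(s_0)$ is at most

$$
d'(\hat v|1+\bar\ell_i)+\frac{9\kappa}2=\omega_i\Big(u_j-\frac{u_i+u_{i+1}}2\Big)+\frac{9\kappa}2.
$$

The bracket equals $-a(n-j+1)/2$ for $i=j-1$, and $a(n-j)/2$ for $i=j$. Since $\bar\ell_i$ increases with $i$, we have $\omega_j\le\omega_{j-1}$ when $j<n$. In all cases,

$$
\mu\le-\frac{a\,\omega_{j-1}}2+9\kappa\le-\frac a4+\frac a8=-\frac a8. \qquad∎
$$

*Proof of Theorem 2.* We apply Lemma 1 with $t_0=n$. Lemma 4 gives $T_2>n$ and the growth bound. Let $j\ge3$ and $n\le t<T_{j-1}$. By Lemma 5 and induction from time $n$, all links $i\ge j-1$ are calm at time $t$. Lemmas 6 and 4 then give $x_j^{(t+1)}\le\rho x_j^{(t)}$. Therefore

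$$
T_n\ge n+\tau^{n-2},\qquad\tau\ge\frac{\log\big(1/(64n^2\zeta)\big)}{(2-\beta)\log R}. \tag{12}
$$

Since $\zeta\le2/F$, we have $\liminf_{n\to\infty}\tau\ge\frac{p-2}{(2-\beta)(p+1)}$. Choose $p$ so that this exceeds $q$. Then $T_n>q^n$ for large $n$.

The alternating sum of the columns (9) is $z_n+b$. So, for $n\le t<T_n$, the alternating sum of the bright chain entries of $WH-V$ is

$$
u_n-x_n+b_0-\frac1F\ge\frac1{10}.
$$

For $v,y\le3$, we have $d_\beta(v|y)\ge(y-v)^2/6$. The Cauchy–Schwarz inequality gives

$$
D_\beta(V|W^{(t)}H)\ge\frac16\cdot\frac1{100}\cdot\frac1{2n}=\frac1{1200n}. \tag{13}
$$

By monotonicity, (13) also holds for $t<n$.

For the last statement, apply Proposition 1 with $h^*=W^*$, so that $y^*=v$. The dimensions and the entries of $V$ and $W^{(0)}H$ are polynomial in $n$, and $h_k^*/h_k^{(0)}\le nF$. Using also $v\log(y/v)\le y$ in case (b), we get $U(h^{(0)})-U(h^*)\le n^{O(1)}$ in both cases. ∎

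## 5 Extension to noisy data

The proofs of (12) and (13) use only two facts about the dark chain entries of $V$: they are the same in every dark row, and they lie in $(0,2/F]$. Lowering them lengthens the delay. Let $V_B$ be obtained from $V$ by setting all these entries to $2^{-B}$.

**Theorem 3.** *Let $1<\beta<2$ and fix an integer $p\ge9+4/\alpha$. There is $c>0$ such that the following holds for all large $n$, all $B\ge n$, and every starting point as in Theorem 2. The updates for problem (8) with data $V_B$ satisfy*

$$
D_\beta(V_B|W^{(t)}H)-\min_{W\ge0,\ W^Te=e}D_\beta(V_B|WH)\ge\frac1{1300n}\qquad\text{for all } t\le\Big(\frac{cB}{\log n}\Big)^{n-2}.
$$

*Proof.* Now $\zeta=2^{-B}\le1/F$, so (12) gives $\tau\ge cB/\log n$, and (13) holds with $V_B$ for $t<T_n$. The matrix $W^*H$ differs from $V_B$ in fewer than $2nF$ entries. In each of them $\zeta\le y\le2/F$, so $d_\beta(\zeta|y)\le(2/F)^\beta$. The minimum is therefore at most $8nF^{-\alpha}\le8n^{-3}$, and the claim follows for large $n$. ∎

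For fixed $n$, the dimensions, the accuracy, the matrix $H$ and the largest entry of $V_B$ do not depend on $B$. Yet the number of iterations grows at least like $B^{n-2}$. This rules out every bound of the form $g(F,K,N,\varepsilon)\cdot(\text{bit length of the input})^{O(1)}$ for reaching accuracy ε, whatever the function $g$.

## 6 Conclusion

On convex subproblems with $1\le\beta<2$, the monotonicity guarantee of [8] can be upgraded to a polynomial iteration bound under all disjoint linear constraints only when $\beta=1$. For every $\beta\in(1,2)$, sum-to-one constraints alone can force exponentially many iterations on an instance that the unconstrained MU solve at a polynomial rate.

These are worst-case results, and the polynomial $F=n^p$ has a large degree. They concern the exact minimization of the majorizer with one factor fixed. They do not cover runs in which both factors are free, or the heuristic update used in the experiments of [8] for $\beta=3/2$. Nor do they cover updates that keep all entries above a fixed positive value, as in [6] and in the implementation of [8], since our examples rely on entries becoming extremely small.

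We leave open whether a single sum-to-one constraint, without penalty, can cause an exponential slowdown.

## Appendix A. Convergence of the objective without penalty

The argument below, which shows that only finitely many limits are possible, is standard for multiplicative algorithms; see for example [12].

**Proposition 2.** *If $1<\beta<2$ and $\Phi=0$, then $\Psi(h^{(t)})$ converges to the minimum of (1) from every positive feasible starting point.*

*Proof.* The iterates stay in a level set of Ψ, which is compact. Each $\mathcal B_j$ contains an index with $s_k\le1$, so $\mu_j$ is bounded above. It also contains an index with $\gamma_kh_k'\ge c_j/|\mathcal B_j|$. Since $s_ky_i\ge A_{ik}h_k'$, this bounds $\mu_j$ below.

If $s_k\le1$, the terms of $\Gamma_k(s_k)$ are bounded above and their sum is bounded below. Hence $s_ky_i\ge\eta$ whenever $A_{ik}>0$, for a constant $\eta>0$. As $(Ah')_i$ is a weighted mean of these numbers $s_ky_i$ and of others that are at least $y_i$, we get $(Ah')_i\ge\min(y_i,\eta)$. Thus all $y_i$, $C_k$, $D_k$ and $s_k$ stay in a compact subset of $(0,\infty)$. By (3), for a constant $\eta'>0$,

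$$
\Psi(h)-\Psi(h')\ge\sum_kh_k\int_{s_k}^1\big(\Gamma_k(s)-\Gamma_k(s_k)\big)\,ds\ge\eta'\sum_kh_k(s_k-1)^2.
$$

So $h^{(t+1)}-h^{(t)}\to0$, and the set of limit points is connected. Along a subsequence converging to $\bar h$, we have $s_k\to1$ on the support of $\bar h$. By (3) and convexity, $\bar h$ minimizes Ψ over the feasible points that vanish outside this support. Since $d_\beta$ is strictly convex, $A\bar h$ takes finitely many values, hence only one. The gradient therefore converges to a vector $g$.

Along the same subsequence, $\mu_j$ tends to $\sum_{k\in\mathcal B_j}g_k\bar h_k/c_j$. This value is continuous in $\bar h$ and belongs to the finite set $\{g_k/\gamma_k\}$, so it is constant and $\mu_j$ converges. If $g_k<\lim\Gamma_k(s_k)$ for some $k$, then $s_k$ tends to a limit larger than 1 and $h_k$ is unbounded, which is impossible. Every limit point thus satisfies the Karush–Kuhn–Tucker conditions and is optimal. ∎
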